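\documentclass[aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{{\sf E}}
\newcommand{\Prob}{{\sf P}}
\newcommand{\tr}{{\rm tr}\,}

\begin{document}

\title{Entropy Estimates from Correlated Samplings}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The digamma estimator of Shannon entropy has exponentially small bias for
independent data. We show that the same estimator, applied to the counts of
any finite, irreducible, stationary Markov chain, gives the entropy rate with
exponentially small bias. The bias is found in closed form for every sample
size $N$. It is never positive, it shrinks monotonically, and it is at most one
bit per free parameter, divided by $N$. No estimator with nonpositive bias has
a better bound of this kind. Up to an additive constant, the digamma function
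is the only replacement for the logarithm whose bias decays this fast on all
Markov chains. In particular Grassberger's sequence $G_n$, which has the
smaller bias for Poisson counts, can have a bias of order $1/N$.
\end{abstract}

\maketitle

Entropies computed from observed frequencies are on average too small, and
many corrections have been designed
\cite{miller,grass88,grass03,paninski,schuermann04,minimax,grass22}. One of
the simplest is due to Grassberger \cite{grass88,grass03}. It replaces the
logarithm of each count $n$ by the digamma function $\psi(n)$. For a Poisson
count with mean $z$ one has $\E[n\psi(n)]=z\ln z+zE_1(z)$, where $E_1$ is the
exponential integral, so that the bias vanishes to all orders in $1/z$ (see
also \cite{zhang}). A second sequence $G_n$, introduced in \cite{grass03},
turns $E_1(z)$ into $E_1(2z)$. Both identities depend on the precise
distribution of the counts, and thus on independent sampling. The data,
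however, are often overlapping words taken from one symbol sequence
\cite{schuermann96}. Much less is known in this case. Asymptotic biases have
been computed for Markov chains \cite{timofeev,gregorio}, and the common
estimators have been compared numerically \cite{gregorio}. Error bounds for the
entropy rate were given in \cite{kamath,han}. The best bias bound known to us
which needs no mixing assumption is Theorem~2 of \cite{han}: for $M$ states and
$N$ steps, the bias of the naive estimator is at most
$[2M^2\ln(1+N/M^2)+(M^2+2)\ln 2]/N$ in size. Estimators based on waiting times
can be exactly unbiased \cite{waiting}, but they need a sample of unbounded
length. Here we ask what remains of Grassberger's identities when the points
are correlated. One might expect correlations to bring back a whole power
series in $1/N$. We shall see that for the entropy rate every term of this
series vanishes if $\psi$ is used, and that the size of the remainder
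characterizes $\psi$.

We describe a Markov source by a finite, strongly connected directed graph
with $M$ states $a$ and $D$ transitions $b$. Loops and parallel transitions are
allowed. Each transition has a probability $p_b>0$. These add up to one at each
state, so that there are
\be
   d=D-M
\ee
free parameters. Whenever $a$ and $b$ appear in the same term, $a$ is the state
from which $b$ starts. The stationary weights are $\pi_a$ and $\pi_b=\pi_ap_b$,
and the entropy rate is $h=-\sum_b\pi_b\ln p_b$. The chain may be periodic,
irreversible, or slowly mixing.

We observe $N\geq1$ successive transitions $b_0,\ldots,b_{N-1}$ of the
stationary walk. Let $n_b$ count the uses of $b$, and $n_a$ the departures from
$a$. Any real sequence $\phi(1),\phi(2),\ldots$ defines an estimator
\be
   \hat h_\phi=\frac1N\Big[\sum_a n_a\phi(n_a)-\sum_b n_b\phi(n_b)\Big],
   \label{est}
\ee
where zero counts contribute nothing. Its bias is
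$\Delta h_\phi=\E[\hat h_\phi]-h$. The naive estimator has $\phi(n)=\ln n$. For
$M=1$ the $b_t$ are independent, and Eq.(\ref{est}) is the estimator of
\cite{grass03} in the form recommended there for finite $N$. For a symbol
sequence with memory at most $k$, the states are the words of length $k$ and
the transitions are the words of length $k+1$. Then Eq.(\ref{est}) is the usual
difference of two block entropy estimates.

Let $i$ be a state or a transition. Its occurrences form a renewal process
\cite{feller}. We call its return time $T_i$ and put $R_i(x)=\E[x^{T_i}]$, so
that $R_i'(1)=1/\pi_i$. If the time of the first occurrence has generating
function $A(x)$, the time of the $(m+1)$-th has generating function $AR_i^m$.
Summing over $m$ and using stationarity gives $A/(1-R_i)=\pi_i/(1-x)$. Now let
$f$ be any sequence with $f(0)=0$. Then $f(n_i)$ is the sum of $f(m+1)-f(m)$
over those $m$ for which the $(m+1)$-th occurrence takes place before time $N$.
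Hence, as formal power series,
\be
   \sum_{N\geq1}x^N\,\E[f(n_i)]=\frac{\pi_i\,x}{(1-x)^2}\,F(R_i(x)),
   \label{renewal}
\ee
where
\be
   F(w)=(1-w)\sum_{m\geq0}[f(m+1)-f(m)]\,w^m .   \label{F}
\ee
If $W(x)=\sum_kw_kx^k$ with $\sum_kk|w_k|<\infty$, the coefficient of $x^N$ in
$xW(x)/(1-x)^2$ is
\begin{align}
   \sum_k(N-k)_+w_k={}&NW(1)-W'(1) \nonumber\\
        &+\sum_k(k-N)_+w_k ,   \label{invert}
\end{align}
with $s_+=\max(s,0)$. For instance, the indicator of $n>0$ has $F(w)=1-w$,
which gives
\be
   \Prob(n_i=0)=\pi_i\,\E[(T_i-N)_+].   \label{unseen}
\ee

For $f(n)=n\psi(n)$ we have $f(1)=-\gamma$, where $\gamma$ is Euler's constant,
and $f(m+1)-f(m)=\psi(m+1)+1$ for $m\geq1$. Therefore
\be
   F_\psi(w)=w-\gamma-\ln(1-w).   \label{Fpsi}
\ee
To see why this logarithm matters, fix a transition $b$ and write
$R_a=Y_b+Q_b$. Here $Y_b$ collects the excursions from $a$ back to $a$ which
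begin with $b$, and $Q_b$ all others. Thus $Y_b(1)=p_b=1-Q_b(1)$. Between two
uses of $b$ the walk makes one excursion of the first kind and any number of
the second, so that
\be
   R_b=\frac{Y_b}{1-Q_b},\qquad 1-R_b=\frac{1-R_a}{1-Q_b}.
\ee
The singular term $\ln(1-R_a)$ therefore cancels between the two sums in
Eq.(\ref{est}). Since $\sum_a\pi_aR_a=\sum_b\pi_bY_b/p_b$, what is left is
\be
   \sum_{N\geq1}x^NN\,\E[\hat h_\psi]=\frac{x}{(1-x)^2}\sum_b\pi_bW_b(x),
   \label{gf}
\ee
with
\be
   W_b=-\ln(1-Q_b)+Y_b/p_b-R_b .
\ee
We find $W_b(1)=-\ln p_b$, so the first term in Eq.(\ref{invert}) produces
$Nh$. The second term would produce a bias of order $1/N$, but
\be
   W_b'(1)=\frac{R_a'(1)}{p_b}-R_b'(1)=\frac1{\pi_ap_b}-\frac1{\pi_b}=0.
   \label{double}
\ee

It remains to evaluate the third term. Transitions with $p_b=1$ have $W_b=0$.
For the others we drop the index $b$ and put $q=1-p$. Let $\eta$ be the length
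of an excursion of the first kind, let $\xi_1,\xi_2,\ldots$ be lengths of
excursions of the second kind, and let $\Prob(J=j)=pq^j$ for $j\geq0$, all
these variables being independent. With $S_j=\xi_1+\ldots+\xi_j$, the return
time $T_b$ is distributed as $\eta+S_J$, and
\be
   W_b(x)=\sum_{j\geq1}\frac{q^j}{j}\E[x^{S_j}]+\E[x^\eta]-\E[x^{\eta+S_J}].
   \label{Wprob}
\ee
Eqs.(\ref{invert}) and (\ref{unseen}) now give
\be
   N\Delta h_\psi=V_N-U_N ,   \label{main}
\ee
where
\begin{align}
   U_N&=\sum_b\Prob(n_b=0)-\sum_a\Prob(n_a=0), \label{U}\\
   V_N&=\sum_b\pi_b\sum_{j\geq1}\frac{q^j}{j}\,\E[(S_j-N)_+]. \label{V}
\end{align}
Eq.(\ref{main}) is the central formula of this letter. It is exact for every
source and every $N$.

Both terms can be computed from the $M\times M$ transition matrix $P$. Let
$P_b$ be this matrix with the weight of $b$ removed, and let $P_a$ be $P$ with
row and column $a$ deleted. Then $\Prob(n_b=0)=\pi P_b^N{\bf 1}$. Taking the
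Schur complement at $a$ gives $1-Q_b=\det(1-xP_b)/\det(1-xP_a)$, whence
\be
   V_N=\sum_b\pi_b\sum_{k>N}\Big(1-\frac Nk\Big)(\tr P_b^k-\tr P_a^k).
\ee
By irreducibility all $P_a$ and $P_b$ have spectral radius less than one. Thus
{\it the bias is exponentially small in $N$}. For $M=1$ we recover the binomial
formula of \cite{grass03},
$\Delta h_\psi=-\sum_bp_b\sum_{k\geq N}(1-p_b)^k/k$.

Next we determine the sign. Let $w_k$ be the coefficients of $W_b$. When $N$
grows by one, the left side of Eq.(\ref{invert}) shows that the contribution of
$b$ to $\E[\hat h_\psi]$ changes by $\pi_b\sum_{k\leq N}kw_k/[N(N+1)]$. Put
$c_j=\E[\xi_1;S_j\leq N]$, where the semicolon restricts the expectation to an
event. This sequence decreases to zero, and $\E[S_j;S_j\leq N]=jc_j$ by
symmetry (a similar use of exchangeability is familiar from simulations with a
fixed time budget \cite{glynn}). Moreover,
\begin{align}
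   &\E[\eta+S_J;\eta+S_J\leq N] \nonumber\\
   &\qquad\leq\E[\eta;\eta\leq N]+\E[S_J;S_J\leq N].
\end{align}
Eq.(\ref{Wprob}) then gives $\sum_{k\leq N}kw_k\geq\sum_jq^j(1-pj)c_j$. Since
$q^j(1-pj)=jq^{j+1}-(j-1)q^j$, summation by parts yields
\be
   \sum_{j\geq1}q^j(1-pj)c_j=\sum_{j\geq1}jq^{j+1}(c_j-c_{j+1}),
   \label{abel}
\ee
which is nonnegative. Hence {\it $\E[\hat h_\psi]$ is nondecreasing in $N$}.
Its limit is $h$, and $V_N\geq0$, so that
\be
   0\leq-\Delta h_\psi\leq U_N/N.   \label{bound1}
\ee
The bias is thus at most $1/N$ times the expected number of transitions which
were never seen.

This bound is asymptotically exact. For $p_b<1$ the function $Q_b$ is rational
and nonconstant, with nonnegative coefficients. There is therefore an $x_0>1$
inside its disc of convergence with $Q_b(x_0)=1$. The coefficients of
$1/(1-Q_b)$ are $u_kx_0^{-k}$, where $u_k\leq1$ is a renewal sequence with
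finite mean spacing. It follows that those of $xQ_b'/(1-Q_b)$ are
$O(x_0^{-k})$, and those of $-\ln(1-Q_b)$ are $O(x_0^{-k}/k)$. The contribution
of $b$ to $V_N$ is thus $O(x_0^{-N}/N)$. Its contribution to $U_N$ is
\be
   \pi_b\E[(\eta+S_J-N)_+-(\eta-N)_+]\geq\pi_b\Prob(S_J>N).
\ee
We have $\Prob(S_J=k)=pu_kx_0^{-k}$, and by the renewal theorem \cite{feller}
$u_k$ has a positive limit along the multiples of its period. The right side is
therefore at least a constant times $x_0^{-N}$. For each source we obtain
\be
   \Delta h_\psi=-\frac{U_N}{N}\,[1+O(1/N)].
\ee

For short samples one also wants a bound which does not involve the unknown
probabilities. By Eqs.(\ref{gf}) and (\ref{Wprob}), the contribution of $b$ to
$-N\Delta h_\psi$ is $\pi_b\sum_k\min(k,N)w_k$, which equals
\be
   \pi_b\Big[\sum_{j\geq1}\frac{q^j}{j}\mu_j-\E\min(S_J,(N-\eta)_+)\Big]
   \label{contrib}
\ee
with $\mu_j=\E\min(S_j,N)$. We claim that this is at most
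\be
   B(p)=\begin{cases}\ln2+q\ln q, & p\leq1/2,\\ -p\ln p, & p\geq1/2.\end{cases}
\ee
We shall use that $B$ is decreasing, that $B(1/e)>0.4$, and that
$B(p)\geq-p\ln p$ for all $p$.

Let $\alpha=\E\min(\eta/N,1)$. Since
$\min(s,(N-\eta)_+)\geq(1-\eta/N)_+\min(s,N)$, the subtracted term in
Eq.(\ref{contrib}) is at least $(1-\alpha)\sum_jpq^j\mu_j$. Also
$1/\pi_b=\E[\eta+S_J]\geq\alpha N+\mu_1q/p$. The claim thus follows from
\be
   \sum_{j\geq1}q^j\frac{\mu_j}{j}[1-(1-\alpha)pj]
      \leq B(p)\Big(\alpha N+\frac qp\mu_1\Big).   \label{need}
\ee
The increments $\mu_{j+1}-\mu_j=\E\min(\xi_{j+1},(N-S_j)_+)$ are nonnegative
and nonincreasing, with $\mu_0=0$ and $\mu_j=N$ for $j\geq N$. Hence $\mu_j/N$
is a convex combination of the sequences $\min(jt,1)$ with
$t=1,\frac12,\ldots,\frac1N$. Eq.(\ref{need}) is affine in $\mu$ and in
$\alpha$ separately. We therefore need to check it only for these sequences,
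and only for $\alpha=0$ and $\alpha=1$.

For $\alpha=0$ we apply Eq.(\ref{abel}) with $c_j=\min(t,1/j)$, and see that it
suffices to have $jpq^j\leq B(p)$ for all $j$. If $p\leq1/e$, this follows from
$jpq^j\leq1/e$. If $p>1/e$, then $q<2/3$ and $jq^j$ is largest at $j=1$ or $2$.
In both cases it is at most $q+q^2/2\leq-\ln p$.

For $\alpha=1$ we must show that
\be
   \sum_{j\geq1}q^j\min(t,1/j)\leq B(p)\,(1+tq/p).   \label{need1}
\ee
If $p\geq1/e$, the left side is at most $-\ln p-q(1-t)$, and this is at most
$-p\ln p\,(1+tq/p)$. If $p<1/e$, choose $\beta\in(p,1)$, put $u=p/\beta$ and
$s=(1-u)/q$, and use $\min(t,1/j)\leq s^{j-1}t+(1-s^{j-1})/j$. The left side of
Eq.(\ref{need1}) is then at most
\be
   \beta\frac{tq}{p}-\ln\beta+(1-\beta)\frac{u\ln u}{1-u}
   \leq\beta\frac{tq}{p}+g(p),
\ee
where $g(p)=-\ln\beta-2p(1-\beta)/(\beta+p)$ and we used
$-\ln u\geq2(1-u)/(1+u)$. So we need $\beta\leq B$ and $g\leq B$. For
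$p\leq0.21$ we take $\beta=1/2$. Then $B\geq B(0.21)>0.506$ and
$g\leq\ln2-p\leq B$. For $0.21\leq p<1/e$ we take $\beta=0.4$. Then
$g(0.21)<0.504$, and $g'<-0.8<B'$ on the whole interval. This proves the claim.

We now sum over the $r\geq2$ transitions leaving one state. If all of them have
$p\leq1/2$, convexity gives $B(p)\leq q\ln2$, and the sum is at most
$(r-1)\ln2$. If one of them has $p_1>1/2$, we note that $-q\ln q$ is a concave
function of $p$ which vanishes at $p=0$, and hence is subadditive. Its sum over
the other transitions is at least $-p_1\ln p_1$, and we get $(r-1)\ln2$ again.
Summing over the states,
\be
   0\leq-\Delta h_\psi\leq\frac{d\,\ln2}{N}.   \label{bit}
\ee

Eq.(\ref{bit}) holds whatever the mixing time, and it cannot be improved for
any $d\leq N$. Take a directed ring of $N$ states and double $d$ of its links.
A walk of $N$ steps crosses each link exactly once. The mean of {\it any}
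estimator is therefore multilinear in the $d$ branching probabilities. Its
value at the center of the parameter cube, where $h=d\ln2/N$, is the average of
its limits at the corners, where $h\to0$. If the bias is nowhere positive, it
is at most $-d\ln2/N$ at the center. Thus {\it among all estimators whose bias
is never positive, $\hat h_\psi$ has the smallest worst-case bias over sources
with $d\leq N$ free parameters}. Without the sign condition, the same argument
shows that at most a factor 2 can be gained.

For Poisson counts $G_n$ has a much smaller bias than $\psi(n)$, and one might
hope for the same here. Consider, however, the binary chain in which a 1 is
always followed by a 0, while a 0 is followed by either symbol with probability
$1/2$. It has $\pi_0=2/3$. The representation of $G_n$ in \cite{grass03} gives
\begin{align}
   n[G_n-\psi(n)]&=(-1)^nn\int_0^1\frac{x^{n-1}dx}{1+x} \nonumber\\
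      &=\tfrac12(-1)^n+O(1/n).
\end{align}
The state 1 cancels against its only transition. The means of $(-1)^{n_0}$ and
$(-1)^{n_{01}}$ tend to zero, since the corresponding signed transition
matrices have characteristic polynomials $\lambda^2\pm\lambda/2+1/2$. But
$N-n_{00}$ is even exactly when the walk ends in the state where it began. Thus
$\E[(-1)^{N-n_{00}}]\to(\pi_0-\pi_1)^2=1/9$, and
\be
   \Delta h_G=-\frac{(-1)^N}{18N}+o(1/N).
\ee
In contrast, $U_N=2^{-N/2}+\frac43\,2^{-N}$ for even $N$, so that
$|\Delta h_\psi|<10^{-17}$ at $N=100$.

No other sequence can replace $\psi$ either. Assume that
$\Delta h_\phi=O(|\Delta h_\psi|)$ as $N\to\infty$ for each source, with a
constant which may depend on the source. We make no assumption on the growth of
$\phi$. Let $F$ be the formal series (\ref{F}) for $f(n)=n[\phi(n)-\psi(n)]$.
By Eqs.(\ref{renewal}) and (\ref{bound1}),
\begin{align}
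   \Phi(x)&\equiv\sum_a\pi_aF(R_a(x))-\sum_b\pi_bF(R_b(x)) \nonumber\\
     &=(1-x)^2\sum_{N\geq1}\epsilon_Nx^{N-1},\quad \epsilon_N=O(U_N).
   \label{Phi}
\end{align}
We show in three steps that $F$ is constant.

\begin{itemize}
\item For independent, equally likely symbols from an alphabet of size $m$, we
have $\Phi_m=F-F\circ\rho_m$ with $\rho_m(x)=x/[m-(m-1)x]$. The map $\rho_m$
multiplies $v=1/x-1$ by $m$. By Eq.(\ref{Phi}), $\Phi_m$ is analytic for
$|x|<m/(m-1)$, and $\Phi_m(0)=\Phi_m(1)=\Phi_m'(1)=0$. Since
$|\rho_2(x)|\leq|x|/(2-|x|)$, the sum over iterates
$F(0)+\sum_{k\geq0}\Phi_2\circ\rho_2^k$ converges locally uniformly in the unit
disc. It solves the same equation as $F$. As $\rho_2'(0)=1/2$, a formal
solution is determined by its constant term. Hence $F$ is analytic for $|x|<1$.

\item The sum $L=-\sum_{k\geq1}\Phi_2\circ\rho_2^{-k}$ is analytic for $|v|<1$,
i.e.\ for ${\rm Re}\,x>1/2$, and vanishes at $v=0$. On $0<v<1$ the difference
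$\Pi=F-L$ satisfies $\Pi(v/2)=\Pi(v)$. Therefore $\Pi(v/3)-\Pi(v)$ is also
unchanged when $v$ is halved. It tends to zero with $v$, because $\Phi_3(1)=0$,
and so it vanishes. Being continuous in $\ln v$ with the incommensurate periods
$\ln2$ and $\ln3$, $\Pi$ is constant. This continues $F$ to ${\rm Re}\,x>1/2$.
For ${\rm Re}\,x<1$ we have $|\rho_2(x)|<1$, and $F=\Phi_2+F\circ\rho_2$
continues $F$ to the rest of the disc $|x|<2$. Finally, $\Phi_2'(1)=0$ and
$\rho_2'(1)=2$ give $F'(1)=0$.

\item Now take a state $a$ with a loop of small probability $p$ and a cycle of
length 3 with probability $q=1-p$. Then $U_N=O(q^{N/3})$. With $y=q^{1/3}x$ and
$c=pq^{-1/3}$,
\begin{align*}
   \qquad\frac{\Phi}{\pi_a}={}&F(cy+y^3)-qF\Big(\frac{y^3}{1-cy}\Big)\\
      &-pF\Big(\frac{cy}{1-y^3}\Big).
\end{align*}
For $c\leq1/3$ the first two terms are analytic and bounded in $|y|<1$. By
Eq.(\ref{Phi}), $\Psi(y)=F(cy/(1-y^3))$ therefore extends from a neighborhood
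of 0 to $|y|<1$, with $\Psi(y)=O(1/(1-|y|))$.

Let $\omega^3=1$, and let $c$ be below a suitable absolute constant. For
$|w|>1$ the equation $cy/(1-y^3)=w$ has an analytic solution
\[
   \qquad y_\omega(w)=\omega\Big[1-\frac{c\,\omega}{3w}+O(c^2/|w|^2)\Big].
\]
In the sector $|\arg(w/\omega)|<5\pi/12$ it satisfies
$1-|y_\omega|\geq c/(20|w|)$. There $\Psi(y_\omega(w))$ is analytic and
$O(|w|)$. It equals $F(w)$ for $1<w/\omega<2$, since the segment from 0 to
$y_\omega$ is then mapped onto the segment from 0 to $w$. So it continues $F$
into the sector. The three sectors cover $|w|>1$, and each of their overlaps is
connected and meets $|w|<2$. Thus $F$ is entire and $O(|w|)$. By Liouville's
theorem it is linear, and $F'(1)=0$ makes it constant.
\end{itemize}

By Eq.(\ref{F}), a constant $F$ means that $\phi-\psi$ is constant, and then
$\hat h_\phi=\hat h_\psi$. We have proved that {\it every other estimator of
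the form (\ref{est}) has}
\be
   \limsup_{N\to\infty}|\Delta h_\phi|/|\Delta h_\psi|=\infty
\ee
{\it for at least one of three fixed sources}.

A single block entropy behaves differently from the entropy rate, but only by
one term. Let the chain be aperiodic from now on, with eigenvalues
$1,\lambda_2,\ldots,\lambda_M$. We estimate $H=-\sum_a\pi_a\ln\pi_a$ by
$\hat H_\psi=\psi(N)-N^{-1}\sum_an_a\psi(n_a)$. By Eqs.(\ref{renewal}) and
(\ref{Fpsi}), $N\E[\hat H_\psi]$ is given by Eq.(\ref{invert}) with
\be
   W=\sum_a\pi_a(x-R_a-\ln\theta_a),
\ee
where
\be
   \theta_a=\frac{1-x}{1-R_a}=\frac{\det(1-xP_a)}{\prod_{l\geq2}(1-x\lambda_l)}.
\ee
This $W$ is analytic in a disc of radius larger than one, and $W(1)=H$ because
$\theta_a(1)=\pi_a$. From $\sum_a\theta_a=(1-x)\tr(1-xP)^{-1}$ we get
$\sum_a\theta_a'(1)=-\sum_{l\geq2}1/(1-\lambda_l)$. Since
$W'(1)=1-M-\sum_a\theta_a'(1)$, there is a $\kappa>0$ with
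\be
   \E[\hat H_\psi]=H-\frac1N\sum_{l\geq2}\frac{\lambda_l}{1-\lambda_l}
       +O(e^{-\kappa N}).   \label{block}
\ee
The sum over eigenvalues is known from the first order bias of the naive
estimator \cite{gregorio}. What Eq.(\ref{block}) adds is that no higher powers
of $1/N$ occur. Extrapolation in $1/N$, as used in \cite{strong}, thus needs
only a straight line: twice the estimate from the whole sample, minus the mean
of the estimates from its two halves, has exponentially small bias.

Finally we check that the small bias of $\hat h_\psi$ is not paid for by large
fluctuations. Only here does the mixing time enter. Let $\tau\geq1$ be a time
after which the chain $(b_t)$ is within total variation distance $1/8$ of
equilibrium, from any start. In the following $N\geq2$, and all implied
constants are absolute. We use two known facts. First, with $z_i=N\pi_i$ and
$0\leq\delta\leq1$ \cite{chung},
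\be
   \Prob(|n_i-z_i|\geq\delta z_i)=O\big(e^{-\delta^2z_i/(72\tau)}\big).
   \label{chernoff}
\ee
Second, a function of $b_0,\ldots,b_{N-1}$ which changes by at most $\ell$ when
one argument is changed has variance $O(\tau\ell^2N)$ \cite{paulin}. For
$N\hat h_\psi$ we have $\ell=O(\ln N)$. Together with Eq.(\ref{bound1}), this
bounds the root mean square error by
\be
   O\Big(\frac1N\sum_be^{-z_b/(72\tau)}+\sqrt{\frac\tau N}\,\ln N\Big).
\ee

More is true if $z=\min_bz_b$ exceeds a sufficiently large multiple of
$\tau\ln N$. Let $h^*=-N^{-1}\sum_t\ln p_{b_t}$ be the unbiased estimate which
one could form if the $p_b$ were known. Then
\be
   Z\equiv N(\hat h_\psi-h^*)=\sum_af_a(n_a)-\sum_bf_b(n_b),
\ee
with $f_i(n)=n[\psi(n)-1-\ln z_i]$. Choose $\delta^2=C\tau\ln N/z\leq1/4$ with
a large constant $C$. Since $M\leq D\leq N$, Eq.(\ref{chernoff}) shows that all
counts lie in the intervals $|n-z_i|\leq\delta z_i$, except with probability at
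most $N^{-3}$. Inside these intervals the increments of $f_i$ are
$\psi(n+1)-\ln z_i=O(\delta)$. Continue each $f_i$ by constants outside its
interval. The resulting variable has variance $O(\tau\delta^2N)$. It differs
from $Z$ only on the exceptional event, and there by $O(N\ln N)$. Also
$|\E[Z]|\leq U_N\leq1$ by Eq.(\ref{bound1}). Hence
\be
   N\,\E[(\hat h_\psi-h^*)^2]=O(\tau^2\ln N/z).
\ee
If $\tau$ is bounded and all $\pi_b$ are of order $1/D$, then $\hat h_\psi$
agrees with $h^*$ to $o(N^{-1/2})$ as soon as $N/\ln N\gg D$. When all counts
are large the naive estimate is lower by about $d/2N$, so that it needs
$N\gg d^2$ for the same.

To summarize, the exponential accuracy of the digamma estimator does not
require independent points. For the entropy rate of any Markov source its bias
is given by Eq.(\ref{main}), is controlled by the transitions which were not
seen, and obeys the optimal bound (\ref{bit}). The further gain which $G_n$
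achieves for Poisson counts cannot be had for all Markov sources with any fixed
sequence $\phi$. We have not decided whether estimators of a more general form
can achieve it. The results assume that the chosen states capture the whole
memory of the source. They also do not supersede the polynomial estimator of
\cite{han} for large, rapidly mixing, reversible chains with many unseen
transitions, where that estimator gains a logarithmic factor in the worst case.

\end{document}
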